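\documentclass[11pt,oneside]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[When is a dynamic oligopoly a monopoly?]{When is a dynamic oligopoly a monopoly?\\ The asymmetric Markov case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when a smooth interior Markov perfect equilibrium of an oligopoly extracting a nonrenewable resource, with positive discount rates and shadow prices, is the unique optimal policy of a monopolist with time-independent data. Rinc\'on-Zapatero gave a candidate for symmetric games, with fictitious dynamics. We drop symmetry and prove global optimality. With an infinite horizon, every stationary equilibrium is reproduced by a monopoly whose data do not depend on the stock, and the true dynamics can be kept if total extraction has positive derivative in the stock. With a finite horizon, and under nondegeneracy assumptions, we give necessary and sufficient conditions both for stock-independent monopolies and for monopolies with the true dynamics and a payoff strongly concave in the controls. We also exhibit a symmetric finite horizon duopoly that no time-independent monopoly reproduces.
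\end{abstract}
\maketitle

\section{Introduction}

Slade \cite{Slade} asked when firms that pursue their own profits act as if they were one agent with a fictitious objective. Her question is closely tied to potential games \cite{MS}, whose continuous time versions are studied in \cite{DLLP}, \cite{FH} and \cite{GZ}. A potential has to reproduce the incentives of the players to deviate. Here we only ask that a given Markov Perfect Nash Equilibrium (MPNE) be reproduced.

The closest work is that of Rinc\'on-Zapatero \cite{RZ}, on the extraction of a nonrenewable resource. His main result, \cite[Theorem 1]{RZ}, attaches to a symmetric MPNE a monopoly with fictitious payoff, bequest and dynamics, found by matching first order conditions. It leaves three matters open. Asymmetric games are treated only for some duopolies. Global optimality is not verified. And the stock of the monopolist does not in general follow the path of the real stock, so an observer who records the stock can tell the two markets apart.

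We address the three matters for any number of players, who may differ in preferences, discount rates and bequests. Equilibria are smooth and interior, with positive discount rates and shadow prices. To rationalize an equilibrium means to make it the unique optimum of a problem whose data do not depend on time.

\begin{itemize}
\item Theorem \ref{th:free} concerns finite horizon monopolies that are \emph{stock-free}, as in \cite{RZ}: the running payoff and the dynamics depend only on the controls. Suppose that shadow prices determine the controls and that the equilibrium is nowhere a travelling wave. Then such a monopoly exists if and only if the shadow prices are, up to constants, prescribed powers of one another, a certain characteristic speed is strictly monotone, and the characteristics stay in the state space. The monopoly is then essentially unique along the equilibrium, given its discount rate.
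\item Theorem \ref{th:true} shows that, with a finite horizon, the true dynamics can be kept if the payoff may depend on the stock. It suffices that the equilibrium be stationary, or that the time derivative of total extraction never vanish. The discount rate and the bequest can be prescribed at will. For payoffs with negative definite Hessian in the controls, the condition is also necessary when an interaction matrix is invertible.
\item Theorem \ref{th:inf} shows that, with an infinite horizon, \emph{every} stationary equilibrium is rationalized by a stock-free monopoly. The true dynamics can be kept as well if total extraction has positive derivative in the stock. Under the usual sign and curvature assumptions, this holds in symmetric equilibria, in games without externalities and in Cournot games.
\end{itemize}

Some condition is unavoidable with a finite horizon. Theorem \ref{th:no} gives two identical players with utility $u+\log u$ whose equilibrium cannot be rationalized, even if both the payoff and the dynamics depend on the stock. So \cite[Theorem 1]{RZ} needs a further hypothesis, and Corollary \ref{cor:sym} identifies it.

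Several ideas come from earlier work. The equations for the MPNE are those of \cite{RMM}. That a stock-free monopoly confines the equilibrium to a curve of eigenvectors was observed, for zero discounting and under a rank condition, in \cite[Appendix A]{RZ}. Recovering marginal utility along an optimal path is the method of the inverse optimal problem of Kurz \cite{Kurz} and Chang \cite{Chang}; see also \cite{CHO}, where utility may depend on time. The construction behind Theorem \ref{th:true} is a global form of the classical way of finding a Lagrangian from a Jacobi multiplier, see \cite{NL}. Related rationalizability questions are studied in \cite{MiS} for dynamic programs and in \cite{AMS} for dynamic games.

Section \ref{s:game} describes the game and Section \ref{s:question} the question. Section \ref{s:main} constructs the monopolies and proves Theorems \ref{th:free}--\ref{th:inf}. Section \ref{s:app} contains applications and Section \ref{s:end} concludes. Appendix \ref{A} holds two technical lemmas, and Appendix \ref{B} the counterexample. Except in the examples, where we construct it, the equilibrium is given.

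\section{The oligopoly game, Nash equilibrium and Hamilton--Jacobi--Bellman equations}\label{s:game}

Smooth means $C^\infty$, and subscripts $t,x,y,u,p,\xi$ denote partial derivatives. Let $U=(0,\infty)^N$, $S(u)=\sum_j u^j$ and $\one=(1,\dots,1)^\top$. The stock $y$ lies in an open interval $X$ and obeys $\dot y=-S(u)$. From the initial condition $y(t)=x$, player $i$ chooses $u^i$ to maximize
\[
\int_t^T e^{-r_i(\tau-t)}L^i(u(\tau))\,d\tau+e^{-r_i(T-t)}B^i(y(T)),
\]
where $r_i>0$ and $L^i$, $B^i$ are smooth. If $T<\infty$, put $\Omega=[0,T]\times X$. If $T=\infty$, there is no bequest, $X=(0,\infty)$, and strategies are stationary.

\begin{definition}
An \emph{equilibrium} is a smooth MPNE $\phi=(\phi^1,\dots,\phi^N)$, with values in $U$, that keeps the stock in $X$ from every initial condition. We require that its value functions $V^i$ be smooth, that the shadow prices $q^i=V^i_x$ be positive, and that the Hamilton--Jacobi--Bellman (HJB) equations
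\[
r_iV^i-V^i_t=\max_{v>0}\Big\{L^i(v|\phi_{-i})-\Big(v+\sum_{j\ne i}\phi^j\Big)V^i_x\Big\}
\]
hold, with the maximum attained at $\phi^i$. Total extraction is $Q=S(\phi)$.
\end{definition}

Let $\Gamma^i=L^i_{u^i}$, $\Ha^i=L^i-S\,\Gamma^i$ and $R=\diag(r_1,\dots,r_N)$. The HJB equations give $q=\Gamma(\phi)$ and $V^i_t+\Ha^i(\phi)=r_iV^i$. Differentiating in $x$,
\begin{equation}\label{cons}
\partial_t[\Gamma(\phi)]+\partial_x[\Ha(\phi)]=R\,\Gamma(\phi).
\end{equation}
Define the \emph{interaction matrix} $M$ by $M_{ij}=L^i_{u^j}-L^i_{u^i}$. Then $D\Ha=M-S\,D\Gamma$, so \eqref{cons} also reads
\begin{equation}\label{quasi}
D\Gamma(\phi)\,(\phi_t-Q\phi_x)+M(\phi)\,\phi_x=R\,\Gamma(\phi).
\end{equation}

By the \emph{symmetric case} we mean a symmetric game, with discount rate $r$ and bequest $B$, and an equilibrium $\phi=u\one$, where $n(u)=\Gamma^1(u\one)$ satisfies $n>0>n'$ on $(0,\infty)$. In the notation of \cite{RZ}, let $e_1=-n/n'$ and $e_{-1}=-L^1_{u^2}(u\one)/n'$. Then \eqref{quasi} becomes
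\begin{equation}\label{sym}
u_t+\lambda(u)u_x=-re_1(u),\qquad \lambda(u)=-Nu+(N-1)\big(e_1(u)-e_{-1}(u)\big).
\end{equation}

\section{The question and the equivalent control problem}\label{s:question}

A \emph{monopoly} is a list $(\ell,\rho,f,b)$, with $\ell$ and $f$ continuous on $X\times U$, $\rho\ge0$ and $b$ smooth. A \emph{plan} from $(t,x)$ is a piecewise continuous $U$-valued control $v$, together with an $X$-valued solution of $\dot z=f(z,v)$, $z(t)=x$, up to time $T$. Its payoff is
\[
\int_t^Te^{-\rho(\tau-t)}\ell(z,v)\,d\tau+e^{-\rho(T-t)}b(z(T)).
\]
If $T=\infty$, then $\rho>0$, $b=0$, and the payoff is the upper limit of the truncated integrals. Controls that agree almost everywhere are identified. We write $\hat\ell(t,x)=\ell(x,\phi(t,x))$ and $\hat f(t,x)=f(x,\phi(t,x))$.

\begin{definition}\label{def:rat}
The monopoly \emph{rationalizes} $\phi$ if $\hat\ell$ and $\hat f$ are smooth and if, from every initial condition, the feedback $\phi$ generates a plan that has a finite payoff and is the only optimal plan.
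\end{definition}

Uniqueness is not required in \cite{RZ}, but without it $\ell=b=0$ would answer the question. Likewise, if $\ell$ could depend on time, $-|u-\phi(t,x)|^2$ would answer it.

\begin{definition}
A monopoly is \emph{stock-free} if $\ell$ and $f$ do not depend on $x$. It is \emph{physical} if $f=-S(u)$. It is \emph{concave} if $\ell$ is smooth and $D^2_u\ell$ is negative definite everywhere.
\end{definition}

A physical monopoly that rationalizes $\phi$ reproduces the time paths of the stock and of every player's extraction. Monopolies with a single control, as used in \cite{RZ} for the symmetric case, are covered by our definitions: evaluate their data at $S(u)/N$ and subtract $|u-S(u)\one/N|^2$ from the payoff.

\section{Construction of the equivalent monopoly}\label{s:main}

\subsection{Finite horizon: stock-free monopolies}\label{ss:free}

Let $T<\infty$ and let $\mathcal C$ be the closure of $\phi(\Omega)$ in $U$. We use two assumptions.
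\begin{enumerate}
\item[(A1)] There are an open set $O\subseteq(0,\infty)^N$ and a smooth map $\Upsilon:O\to U$ such that $\Gamma(u)\in O$ and $\Upsilon(\Gamma(u))=u$ for all $u\in\mathcal C$.
\item[(A2)] There is no nonempty open subset of $\Omega$ on which $\alpha\phi_t+\beta\phi_x=0$ for constants $(\alpha,\beta)\ne(0,0)$.
\end{enumerate}
Assumption (A1) says that shadow prices determine the controls. In the symmetric case it holds with $\Upsilon(q)=n^{-1}(q^1)\one$. Assumption (A2) excludes travelling waves, and is needed only for necessity.

Assume (A1), and put $s=r_1^{-1}\log q^1$ and $J=s(\Omega)$. Consider the following conditions, of which the last two presuppose the first.
\begin{enumerate}
\item[(i)] There are constants $c_i>0$ such that $q^i=c_ie^{r_is}$ on $\Omega$ for all $i$.
\item[(ii)] With $\theta(a)=\Upsilon(c_1e^{r_1a},\dots,c_Ne^{r_Na})$, the function
\[
\Lambda(a)=\frac{(\Ha^1\circ\theta)'(a)}{r_1e^{r_1a}}
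\]
is strictly monotone on $J$.
\item[(iii)] Every solution of $\dot z=\Lambda(s(t,z))$ that starts in $\Omega$ stays in $X$ up to time $T$.
\end{enumerate}

Suppose that they hold. Then $\phi=\theta(s)$, and the first equation of \eqref{cons} becomes
\begin{equation}\label{seq}
s_t+\Lambda(s)s_x=1.
\end{equation}
Define $\sigma=r_1^{-1}\log\Gamma^1$ on $\mathcal C$. By continuity, $\Gamma^i=c_ie^{r_i\sigma}$ on $\mathcal C$, so $u=\theta(\sigma(u))$ there. The set $J'=\sigma(\mathcal C)$ is an interval between $J$ and its closure. The functions $\theta$ and $\Lambda$ are smooth near $J'$, and $\Lambda$ is strictly monotone on $J'$. By Tietze's theorem, $\sigma$ extends to a continuous map $\sigma:U\to J'$.

Fix $\rho>0$. Let $\gamma(a)=Ce^{\rho a}$, with $C>0$ if $\Lambda$ increases and $C<0$ if it decreases. Let $\ell_0$ be a primitive of $-\gamma\Lambda'$, and set
\[
f(u)=\Lambda(\sigma(u)),\qquad \ell(u)=\ell_0(\sigma(u))-|u-\theta(\sigma(u))|^2,\qquad b'(x)=\gamma(s(T,x)).
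\]
For distinct $a,a'\in J'$,
\[
[\ell_0(a)+\gamma(a)\Lambda(a)]-[\ell_0(a')+\gamma(a)\Lambda(a')]=\int_{a'}^{a}\big(\gamma(a)-\gamma(\tau)\big)\Lambda'(\tau)\,d\tau>0.
\]
Hence, with $p=\gamma(s)$, the only maximizer of $\ell+pf$ on $U$ is $\theta(s)=\phi$. The maximum is $h=\ell_0(s)+\gamma(s)\Lambda(s)$. Since $h_x=\gamma'(s)\Lambda(s)s_x$, equation \eqref{seq} gives $p_t+h_x=\rho p$. The function
\begin{equation}\label{W}
W(t,x)=e^{-\rho(T-t)}b(x)+\int_t^Te^{-\rho(\tau-t)}h(\tau,x)\,d\tau
\end{equation}
satisfies $W_t+h=\rho W$. Moreover $W_x=p$, because both sides solve the same linear equation in $t$ and agree at $T$. By (iii) and Lemma \ref{lem:hjb}(a) in Appendix \ref{A}, this monopoly rationalizes $\phi$. That is the first assertion of the following theorem.

\begin{theorem}\label{th:free}
Let $T<\infty$ and assume {\rm(A1)}. If {\rm(i)--(iii)} hold, then for every $\rho>0$ a stock-free monopoly with discount rate $\rho$ rationalizes $\phi$.

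Conversely, assume also {\rm(A2)}, and let a stock-free monopoly rationalize $\phi$. Then {\rm(i)--(iii)} hold, $\rho>0$, and for some $C\neq0$
\begin{equation}\label{formulas}
f(\theta(a))=\Lambda(a),\quad (\ell\circ\theta)'(a)=-Ce^{\rho a}\Lambda'(a)\quad(a\in J),\qquad b'=C\,(B^1_x)^{\rho/r_1}.
\end{equation}
\end{theorem}

\begin{proof}[Proof of the converse]
Let $W$ and $p=W_x$ be as in Lemma \ref{lem:hjb}(b). Since $\ell$ and $f$ do not depend on $x$, for any two points $\omega,\omega'\in\Omega$ we have
\[
\hat\ell(\omega')+p(\omega)\hat f(\omega')\le\hat\ell(\omega)+p(\omega)\hat f(\omega).
\]
Therefore
\begin{equation}\label{rev}
d\hat\ell+p\,d\hat f=0,\qquad \big(p(\omega)-p(\omega')\big)\big(\hat f(\omega)-\hat f(\omega')\big)\ge0.
\end{equation}
Differentiating $W_t+\hat\ell+p\hat f=\rho W$ in $x$ then gives
\begin{equation}\label{peq}
p_t+\hat fp_x=\rho p.
\end{equation}

If $p$ were constant on an open ball, one constant control would maximize $\ell+pf$ throughout the ball. By Lemma \ref{lem:hjb}(c), $\phi$ would be constant there, against (A2). So the interior points where $dp\ne0$ are dense in $\Omega$.

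Let $\omega_0$ be such a point. Take a smooth local section $\iota$ of $p$ through $\omega_0$, so that $p(\iota(a))=a$, and put $\Theta=\phi\circ\iota$. Then $\Theta(a)$ maximizes $\ell+af$, and Lemma \ref{lem:hjb}(c) gives $\phi=\Theta(p)$ near $\omega_0$. Put $G=\Gamma\circ\Theta$, $K=\Ha\circ\Theta$ and $k=\hat f\circ\iota$. By \eqref{cons} and \eqref{peq},
\[
\big(K'(p)-k(p)G'(p)\big)p_x=RG(p)-\rho pG'(p).
\]
Suppose that the vector $K'-kG'$ is not zero at $p(\omega_0)$. Then, near $\omega_0$, we have $p_x=A_1(p)$ and, by \eqref{peq}, $p_t=A_0(p)$, for smooth functions $A_0,A_1$ with no common zero. Equality of mixed derivatives gives $A_1'A_0=A_0'A_1$, so $(A_0,A_1)$ has a constant direction. Then $p$, and hence $\phi$, is constant along a fixed direction near $\omega_0$, against (A2). Thus $K'=kG'$ and $RG=\rho pG'$ at $p(\omega_0)$. By density, on all of $\Omega$,
\begin{equation}\label{forms}
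d[\Ha(\phi)]=\hat f\,dq,\qquad \rho p\,dq^i=r_iq^i\,dp\quad(i=1,\dots,N).
\end{equation}

Since $r_iq^i>0$ and $dp\not\equiv0$, we get $\rho>0$. The second identity says that $p\,(q^i)^{-\rho/r_i}$ is constant, and the constant is not zero. This yields $p=Ce^{\rho s}$ with $C\ne0$, and (i). Now \eqref{peq} reads $s_t+\hat fs_x=1$, so $ds$ never vanishes. The first identity in \eqref{forms} then gives $\hat f=\Lambda(s)$, and (iii) follows from Definition \ref{def:rat}. The other two formulas in \eqref{formulas} follow from \eqref{rev} and from $b'=p(T,\cdot)$.

By \eqref{rev}, $C\Lambda$ is nondecreasing. If $\Lambda$ were constant on an open subinterval of $J$, so would be $\ell\circ\theta$. One constant control would then maximize $\ell+pf$ on an open subset of $\Omega$, which again contradicts Lemma \ref{lem:hjb}(c) and (A2). This proves (ii).
\end{proof}

\subsection{Finite horizon: the true dynamics}

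We now let the payoff depend on the stock and keep $f=-S$. Fix any $\rho\ge0$ and any smooth $b$. If $\phi_t\equiv0$, Lemma \ref{lem:hjb}(a) applies with
\[
\ell(x,u)=\rho b(x)+S(u)b'(x)-|u-\phi(x)|^2,\qquad W=b.
\]

Suppose instead that $Q_t$ has no zero in $\Omega$, and let $\kappa\in\{-1,1\}$ be its sign. Let $\xi(t,x)$ be the stock left at $T$ when the equilibrium is played from $(t,x)$. It is smooth, with $\xi_t-Q\xi_x=0$ and $\xi_x>0$. Define
\[
m=-\kappa e^{-\rho(T-t)}\xi,\qquad W(t,x)=b(x)-\int_t^Tm(\tau,x)\,d\tau,\qquad p=W_x.
\]
Then $W_t=m$, $m_t-Qm_x=\rho m$, and $p_t=m_x$ has the sign of $-Q_t$. The function $Z=\rho W-W_t+Qp$ therefore satisfies
\[
Z_t=\rho m-m_t+Qm_x+Q_tp=Q_tp.
\]

The map $(t,x)\mapsto(x,Q(t,x))$ is a diffeomorphism of $\Omega$ onto the closed region $\mathcal D\subset X\times(0,\infty)$ between the graphs of $Q(0,\cdot)$ and $Q(T,\cdot)$. Define $g(x,y)$ and $\Theta(x,y)$ on $\mathcal D$ by $g(x,Q)=Z$ and $\Theta(x,Q)=\phi$. Then
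\[
g_y(x,Q)=p,\qquad g_{yy}(x,Q)=p_t/Q_t<0.
\]
Extend $\Theta$ and $\log(-g_{yy})$ smoothly to $X\times(0,\infty)$. Integrating twice in $y$ from the graph of $Q(T,\cdot)$ extends $g$, with $g_{yy}<0$ everywhere. Lemma \ref{lem:conc} provides a smooth $\delta>0$ such that
\begin{equation}\label{ell}
\ell(x,u)=g(x,S(u))-\delta(x,S(u))\,\big|u-\Theta(x,S(u))\big|^2
\end{equation}
has a negative definite Hessian in $u$. For $(t,x)\in\Omega$ and $v\in U$,
\[
\ell(x,v)-pS(v)\le g(x,S(v))-pS(v)\le g(x,Q)-pQ=\rho W-W_t.
\]
Equality holds throughout exactly when $S(v)=Q$ and $v=\Theta(x,Q)=\phi$. So Lemma \ref{lem:hjb}(a) applies, and we have proved the first half of the next theorem.

\begin{theorem}\label{th:true}
Let $T<\infty$ and consider the condition
\begin{equation}\label{dich}
\text{either $\phi_t\equiv0$, or $Q_t$ has no zero in $\Omega$.}
\end{equation}
If \eqref{dich} holds, then for every $\rho\ge0$ and every smooth $b$ there is a concave physical monopoly $(\ell,\rho,-S,b)$ that rationalizes $\phi$.

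Conversely, if $\det M(\phi)\ne0$ on $\Omega$ and some concave physical monopoly rationalizes $\phi$, then \eqref{dich} holds.
\end{theorem}

\begin{proof}[Proof of the converse]
Let $W$, $p=W_x$ and $w=p_t$ be as in Lemma \ref{lem:hjb}(b). Then $\nabla_u\ell(x,\phi)=p\one$. The map $\nabla_u\ell(x,\cdot)$ is injective and has an invertible derivative. Hence $\phi=\Theta(x,p)$, where $\Theta$ is smooth on an open set and
\[
\Theta_p=(D_u^2\ell)^{-1}\one,\qquad S(\Theta_p)<0.
\]
As $\phi_t=w\,\Theta_p$ and $Q_t=w\,S(\Theta_p)$, it suffices to show that $w$ vanishes everywhere or nowhere.

Differentiating $W_t+\ell(x,\phi)-pQ=\rho W$ in $x$ gives $p_t-Qp_x=\rho p-\ell_x(x,\phi)$. Therefore
\[
\phi_t-Q\phi_x=\big(\rho p-\ell_x(x,\Theta)\big)\Theta_p-S(\Theta)\,\Theta_x
\]
is a smooth function of $(x,p)$. Substitute this and $\phi_x=\Theta_x+p_x\Theta_p$ in \eqref{quasi}. We find that $p_x\,M(\Theta)\Theta_p$ is a smooth function of $(x,p)$. The vector $M(\Theta)\Theta_p$ is not zero along the equilibrium, so $p_x=A(x,p)$ for a smooth function $A$. Differentiating in $t$, and using \eqref{weq} with $\hat f=-Q$,
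\[
w_x=A_p\,w,\qquad w_t=(QA_p+\rho+Q_x)\,w.
\]
Thus $w$ solves a linear homogeneous differential equation along every segment in the convex set $\Omega$. If it vanishes at one point, it vanishes everywhere.
\end{proof}

\subsection{Infinite horizon}

Let $T=\infty$ and $\rho>0$. The equilibrium stock never reaches zero, so
\begin{equation}\label{never}
\int_0^1\frac{dx}{Q(x)}=\infty.
\end{equation}
In particular, if $Q'$ has no zero, then $Q'>0$ and $Q(0+)=0$.

We use the following version of Hotelling's rule. Let $(z^*,v^*)$ be a plan of a stock-free monopoly, starting at time $0$, whose payoff integral converges and with $z^*(t)\to0$. Suppose that, for some $p_0>0$ and all $t$, $v^*(t)$ is the only maximizer of $\ell+p_0e^{\rho t}f$. For any plan $(z,v)$ from the same stock,
\begin{equation}\label{hot}
\int_0^\tau e^{-\rho t}\big(\ell(v)-\ell(v^*)\big)\,dt=p_0\big(z^*(\tau)-z(\tau)\big)-\int_0^\tau e^{-\rho t}\epsilon(t)\,dt,
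\end{equation}
where $\epsilon(t)\ge0$ is the loss in $\ell+p_0e^{\rho t}f$, which is positive when $v(t)\ne v^*(t)$. Since $z>0$, letting $\tau\to\infty$ shows that $(z^*,v^*)$ is the only optimal plan.

\begin{theorem}\label{th:inf}
Let $T=\infty$, let $\phi$ be any equilibrium, and let $\rho>0$.
\begin{enumerate}
\item[(a)] A stock-free monopoly with discount rate $\rho$ rationalizes $\phi$.
\item[(b)] We have $Q'>0$ on $X$ if and only if $\phi$ is rationalized by a stock-free physical monopoly with discount rate $\rho$ whose payoff is smooth, with negative definite Hessian, on $\{u\in U:S(u)<\sup Q\}$ and near $\phi(X)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We have $\Ha^1(\phi(x))=r_1V^1(x)$, and $V^1$ is strictly increasing. Let $\sigma(u)=(V^1)^{-1}(\Ha^1(u)/r_1)$, with the value $0$ or $\infty$ when the argument is below or above the range of $V^1$. Then $\sigma:U\to[0,\infty]$ is continuous and $\sigma(\phi(x))=x$. Put
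\[
f_0(a)=-\frac{2\rho a}{1+a},\qquad p(a)=a^{-1/2}e^{-a/2},\qquad \ell_0(a)=-\int_0^ap(\tau)f_0'(\tau)\,d\tau.
\]
Both $f_0$ and $\ell_0$ extend continuously to $[0,\infty]$, and $f_0p'=\rho p$. Define
\[
f=f_0\circ\sigma,\qquad \ell=\ell_0\circ\sigma-\dist(\cdot,\phi(X)).
\]
The function $\ell_0(a)+p(x)f_0(a)$ has derivative $f_0'(a)(p(x)-p(a))$ in $a$, so its only maximizer is $a=x$. Hence the maximizers of $\ell+p(x)f$ are the points $v$ in the closure of $\phi(X)$ with $\sigma(v)=x$. If $v=\lim\phi(x_k)$ is one of them, then $x_k=\sigma(\phi(x_k))\to x$, so $v=\phi(x)$.

The feedback $\phi$ generates $\dot z^*=f_0(z^*)$. Thus $z^*$ stays positive and tends to $0$, and $p(z^*(t))=p(z^*(0))e^{\rho t}$. The payoff converges because $\ell_0$ is bounded. Now \eqref{hot} applies.

(b) Let $Q'>0$ and $\bar Q=\sup Q$. Then $Q$ is a diffeomorphism of $X$ onto $(0,\bar Q)$. On this interval let $\Theta=\phi\circ Q^{-1}$, and define $g$, up to a constant, by
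\begin{equation}\label{kurz}
g'(Q(x))=p(x):=\exp\Big(-\rho\int_1^x\frac{dx'}{Q(x')}\Big).
\end{equation}
Then $g'>0>g''$. For $S(u)<\bar Q$, define $\ell$ by \eqref{ell} and Lemma \ref{lem:conc}, without the variable $x$. If $\bar Q<\infty$, put $\ell=g(\bar Q-)$ for $S(u)\ge\bar Q$. By the last statement of that lemma, $\ell$ is continuous. The only maximizer of $\ell-p(x)S$ is $\phi(x)$.

Along the equilibrium path, $z^*\to0$ and $p(z^*(t))=p_0e^{\rho t}$. Total extraction $y(t)=Q(z^*(t))$ decreases to $0$, and $\frac{d}{dt}g(y)=p_0e^{\rho t}\dot y$. By Tonelli's theorem,
\[
\int_0^\infty e^{-\rho t}\big(g(y(0))-g(y(t))\big)\,dt=\frac{p_0\,y(0)}{\rho}<\infty.
\]
So the payoff converges, and \eqref{hot} applies.

Conversely, let such a monopoly exist, and let $v^*$ be the equilibrium control from $x$. Small compactly supported perturbations $\eta$ with $\int S(\eta)\,dt=0$ are feasible. Hence $e^{-\rho t}\nabla\ell(v^*(t))=p_0\one$ for a constant $p_0$, and
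\[
\dot v^*=\rho p_0e^{\rho t}(D^2\ell)^{-1}\one.
\]
If $p_0=0$, then $v^*$ is constant and exhausts the stock in finite time. So $p_0\ne0$ and $-Q'(x)Q(x)=S(\dot v^*(0))\ne0$. As $x$ is arbitrary, \eqref{never} gives $Q'>0$.
\end{proof}

\section{Applications}\label{s:app}

\subsection{Symmetric oligopoly}

In the symmetric case with $T<\infty$, the conditions can be read from the primitives. Let
\[
\varphi=n^{-1}\circ B',\qquad \Delta=\lambda(\varphi)\varphi'+re_1(\varphi),
\]
so that $u(T,\cdot)=\varphi$ and $u_t(T,\cdot)=-\Delta$. We assume that the characteristics $\dot z=\lambda(u(t,z))$ stay in $X$ up to time $T$.\footnote{This is automatic if $X=(0,\infty)$, $e_1\ge e_{-1}$ and $n(0+)=\infty$. Along a characteristic $n(u)$ grows like $e^{rt}$, so the speed is bounded. Also $\lambda\ge-Nu$, so the characteristic stays above the equilibrium stock.}

\begin{corollary}\label{cor:sym}
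Consider the symmetric case with $T<\infty$, under this assumption.
\begin{enumerate}
\item[(a)] If $\lambda$ is strictly monotone on the range of $u$, a stock-free monopoly rationalizes $\phi$. The converse holds if $\Delta$ and $\varphi'$ are linearly independent on every open subinterval of $X$.
\item[(b)] If $\Delta$ vanishes everywhere or nowhere, a concave physical monopoly rationalizes $\phi$. The converse holds if $N\ge2$ and $e_1\ne e_{-1}$ on the range of $u$.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{sym}, for constants $\alpha,\beta$ the function $\zeta=\alpha u_t+\beta u_x$ solves
\[
\zeta_t+\lambda(u)\zeta_x=-\big(\lambda'(u)u_x+re_1'(u)\big)\zeta,\qquad \zeta(T,\cdot)=-\alpha\Delta+\beta\varphi'.
\]
Its sign is therefore constant along characteristics. Hence the independence assumption implies (A2), and \eqref{dich} is equivalent to the condition on $\Delta$. For (a), apply Theorem \ref{th:free}: condition (i) is automatic and $\Lambda(s)=\lambda(u)$. For (b), apply Theorem \ref{th:true}, noting that $M=n'(e_1-e_{-1})(\one\one^\top-I)$.
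\end{proof}

Here $e^{\rho s}=n(u)^{\rho/r}$ is a multiple of $\exp(-\frac\rho r\int du/e_1)$. So \eqref{formulas} reduces to the formulas of \cite[Theorem 1]{RZ}, up to the signs of the constants of integration. Under (A2) no other stock-free dynamics is possible along the equilibrium. The Competition Index $(Q+\hat f)/Q$ of \cite{RZ} is then determined by the equilibrium.

The situation is different when $T=\infty$. Equation \eqref{sym} reads $\lambda(u)u'=-re_1(u)\ne0$, so $Q'>0$ by \eqref{never}. By Theorem \ref{th:inf}(b), every equilibrium in the symmetric case is rationalized with the true dynamics. From \eqref{kurz}, up to a positive factor,
\[
g'(Nu)=\exp\Big(\frac\rho r\int\frac{\lambda(u)}{Nu\,e_1(u)}\,du\Big).
\]
The Competition Index of this monopoly is zero. With an infinite horizon, the index thus depends on which equivalent monopoly is chosen.

\subsection{Oligopoly pricing and games without externalities}

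Let $N\ge2$ and $L^i(u)=\pi^i(u^i,S(u))$. Numerical subscripts denote partial derivatives of $\pi^i$. Assume that, along the equilibrium,
\begin{equation}\label{agg}
\pi^i_1>0,\qquad \pi^i_{11}+\pi^i_{12}\le0\qquad(i=1,\dots,N).
\end{equation}
This covers arbitrary increasing concave utilities without externalities. It also covers Cournot profits $u^iP(S)-c^i(u^i)$ with $P'\le0$ and convex costs, since then $\pi^i_1=q^i-u^iP'>0$.

\begin{corollary}\label{cor:agg}
Assume \eqref{agg}. If $T=\infty$, then $Q'>0$, so $\phi$ is rationalized by a stock-free physical monopoly with any discount rate $\rho>0$. If $T<\infty$, then $\phi$ is rationalized by a concave physical monopoly if and only if \eqref{dich} holds.
\end{corollary}

\begin{proof}
Let $T=\infty$ and suppose that $Q'(x)=0$. At $x$, equation \eqref{cons} gives
\[
\big(\pi^i_1-Q(\pi^i_{11}+\pi^i_{12})\big)\,(\phi^i)'=r_iq^i>0.
\]
So $(\phi^i)'(x)>0$ for all $i$, which contradicts $Q'(x)=0$. Hence $Q'>0$ by \eqref{never}, and Theorem \ref{th:inf}(b) applies. For $T<\infty$, the matrix $M=-\diag(\pi^1_1,\dots,\pi^N_1)(\one\one^\top-I)$ is invertible, and Theorem \ref{th:true} applies.
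\end{proof}

\subsection{Logarithmic preferences}

Let $N\ge2$, $T<\infty$, $X=(0,\infty)$, $L^i=\log u^i$ and $B^i=\beta_i\log x$ with $\beta_i>0$. The HJB equations are solved by $V^i=a_i(t)\log x+d_i(t)$, for suitable $d_i$, with
\[
\phi^i=\frac{x}{a_i(t)},\qquad a_i(t)=\frac1{r_i}+\Big(\beta_i-\frac1{r_i}\Big)e^{-r_i(T-t)}.
\]
Suppose that $r_i\beta_i\ne1$ for some $i$. Then (A1) and (A2) hold. As $q^i=a_i(t)/x$, condition (i) fails whenever two discount rates differ, and then no stock-free monopoly rationalizes $\phi$. On the other hand,
\[
Q_t=x\sum_{i}\frac{(1-r_i\beta_i)\,e^{-r_i(T-t)}}{a_i(t)^2}.
\]
By Corollary \ref{cor:agg}, a concave physical monopoly exists exactly when this sum has no zero in $[0,T]$. If $r_i\beta_i<1$ for all $i$, that is so for every horizon, however different the players are.

\section{Conclusion}\label{s:end}

Asymmetry is no obstacle to replacing an oligopoly by a monopoly when the horizon is infinite. With a finite horizon, a stock-free monopoly requires shadow prices to move together in a rigid way, outside degenerate cases. Letting the payoff depend on the stock removes that requirement, together with the need for fictitious dynamics, provided that $Q_t$ does not vanish. Symmetry alone guarantees neither kind of representation.

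We have not required the fictitious payoff to be increasing, or jointly concave in stock and controls. In Theorems \ref{th:free} and \ref{th:inf}(a) we only claim that it is continuous away from the equilibrium. Games with several stocks and nonsmooth equilibria remain open.

\appendix

\section{Technical results}\label{A}

Parts (a) and (b) of the first lemma are standard dynamic programming. Part (c) is where uniqueness of the optimal plan enters.

\begin{lemma}\label{lem:hjb}
Let $T<\infty$. Consider a monopoly for which $\hat\ell,\hat f$ are smooth and the solutions of $\dot z=\hat f(t,z)$ stay in $X$ up to time $T$. For a smooth $W$ with $W(T,\cdot)=b$, consider the inequality
\begin{equation}\label{ineq}
\ell(x,v)+W_x(t,x)f(x,v)\le\rho W(t,x)-W_t(t,x),\qquad (t,x)\in\Omega,\ v\in U.
\end{equation}
\begin{enumerate}
\item[(a)] If \eqref{ineq} holds, with equality exactly at $v=\phi(t,x)$, then the monopoly rationalizes $\phi$.
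\item[(b)] If $\phi$ is optimal from every initial condition, then its payoff $W$ is smooth and satisfies \eqref{ineq}, with equality at $v=\phi(t,x)$. With $p=W_x$ and $w=p_t$,
\begin{equation}\label{weq}
w_t+\hat fw_x=(\rho-\hat f_x)w,\qquad w\hat f_t\ge0.
\end{equation}
\item[(c)] Let the monopoly rationalize $\phi$. Let $\psi$ be a continuous $U$-valued map on an open subset of $(0,T)\times X$ such that $\psi(t,x)$ maximizes $\ell(x,\cdot)+p(t,x)f(x,\cdot)$. Then $\psi=\phi$ on that set.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Integrate the derivative of $e^{-\rho(\tau-t)}W(\tau,z(\tau))$ along a plan. The payoff is at most $W(t,x)$, with equality exactly when $v=\phi(\tau,z)$ almost everywhere. Only one plan has this property, because $\hat f$ is smooth.

(b) The flow of $\hat f$ is smooth, so $W$ is smooth and $W_t+\hat\ell+p\hat f=\rho W$. For $t<T$, use a constant control $v$ during a time $\varepsilon$, which is possible by Peano's theorem, and then use $\phi$. The payoff is at most $W(t,x)$. Letting $\varepsilon\to0$ gives \eqref{ineq}, which extends to $t=T$ by continuity.

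It follows that $\tau\mapsto\hat\ell(\tau,x)+p(t,x)\hat f(\tau,x)$ is maximal at $\tau=t$. Hence $\hat\ell_t+p\hat f_t=0$, and
\[
\big(p(t,x)-p(\tau,x)\big)\big(\hat f(t,x)-\hat f(\tau,x)\big)\ge0.
\]
The inequality gives $w\hat f_t\ge0$. Differentiating the equation for $W$ in $t$ gives $W_{tt}+\hat fW_{tx}=\rho W_t$. Differentiating this in $x$ gives the equation for $w$.

(c) From a point $(t,x)$ of the set, follow a solution of $\dot z=f(z,\psi(\tau,z))$ for a short time, and then use $\phi$. Equality holds in \eqref{ineq} along this plan, so it is optimal. By uniqueness its control agrees almost everywhere with that generated by $\phi$. Both are right continuous at $t$, so $\psi(t,x)=\phi(t,x)$.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $Y\subseteq(0,\infty)$ be an open interval. Let $g:X\times Y\to\R$ and $\Theta:X\times Y\to\R^N$ be smooth, with $g_{yy}<0$. There is a smooth $\delta>0$ on $X\times Y$ such that \eqref{ell} has a negative definite Hessian in $u$ at all $(x,u)\in X\times U$ with $S(u)\in Y$. Moreover, the last term of \eqref{ell}, extended by zero, is continuous on $X\times U$.
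\end{lemma}

\begin{proof}
Take smooth functions $\chi_k$, $k\ge1$, on $X\times Y$, with compact and locally finite supports and with no common zero. Put $d=u-\Theta(x,S(u))$ and $P_k=\chi_k(x,S(u))^2|d|^2$. For $\eta\in\R^N$, write $\nu=S(\eta)$ and $\zeta=\eta-\nu\Theta_y$. Then
\[
D^2_uP_k[\eta,\eta]=2\chi_k^2|\zeta|^2+8\chi_k(\chi_k)_y\,\nu\,d\cdot\zeta+\nu^2\big((\chi_k^2)_{yy}|d|^2-2\chi_k^2\,d\cdot\Theta_{yy}\big).
\]
The middle term is at least $-\chi_k^2|\zeta|^2-16(\chi_k)_y^2\nu^2|d|^2$. On the support of $\chi_k$ the sum $S(u)$ is bounded, and $u$ has positive coordinates, so $d$ is bounded. Also $|g_{yy}|$ is bounded away from zero there. Hence, for some constant $C_k$,
\[
D^2_uP_k[\eta,\eta]\ge\chi_k^2|\zeta|^2-C_k|g_{yy}|\nu^2.
\]
Choose $\varepsilon_k>0$ with $\varepsilon_kC_k\le2^{-k-1}$ and $\varepsilon_k\sup P_k\le2^{-k}$, and let $\delta=\sum_k\varepsilon_k\chi_k^2$. Then
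\[
D^2_u\ell[\eta,\eta]\le\tfrac12g_{yy}\nu^2-\delta|\zeta|^2,
\]
which is negative for $\eta\ne0$. Finally, each $P_k$ extended by zero is continuous, and $\sum_k\varepsilon_kP_k$ converges uniformly.
\end{proof}

\section{A symmetric duopoly that is not a monopoly}\label{B}

\begin{theorem}\label{th:no}
Let $N=2$, $X=(0,\infty)$, $T=1$, $r=1/10$, $L^i=u^i+\log u^i$ and $B(x)=2x+\log x$. This game has a symmetric equilibrium that no monopoly rationalizes, even if $\ell$ and $f$ both depend on the stock.
\end{theorem}

\begin{proof}
Here $n=1+1/u$, $e_1=u(1+u)$, $e_{-1}=0$ and $\lambda=u^2-u$.

\emph{Step 1: the equilibrium.} Let $E=e^{r(1-t)}\in[1,1.11)$. For $\xi>0$ define
\[
\mu(t,\xi)=\frac{E\xi}{1+(2-E)\xi},\qquad \mathcal X(t,\xi)=\xi-\int_t^1\lambda(\mu(\tau,\xi))\,d\tau.
\]
Then $n(\mu)=B'(\xi)/E$, so $\mu_t=-re_1(\mu)$. We have $\mu_\xi>0$ and
\[
\mu\mu_\xi=\frac{E^2\xi}{(1+(2-E)\xi)^3}\le\frac{4E^2}{27(2-E)}<\frac14.
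\]
Hence $\mathcal X_\xi=1+\int_t^1(1-2\mu)\mu_\xi\,d\tau>1/2$. As $\mathcal X(t,0+)=0$, the map $\mathcal X(t,\cdot)$ is a diffeomorphism of $(0,\infty)$, with $\mathcal X\ge\xi/2$. Denote its inverse by $\xi(t,x)$.

The smooth function $u(t,x)=\mu(t,\xi(t,x))$ solves \eqref{sym}, with $n(u(1,\cdot))=B'$. Since $0<u\le3x$, the stock stays positive. Use \eqref{W} with $\rho=r$, $b=B$ and $h=\Ha^1(u\one)$. This gives a smooth $V$ with $V_x=n(u)>0$ and $V_t+\Ha^1(u\one)=rV$. As $L^i$ is strictly concave in $u^i$, the HJB equations hold, and $\phi=u\one$ is an equilibrium by the usual verification argument.

\emph{Step 2: the same stock and control occur at two dates.} Let $\Phi$ be a primitive of $-\lambda/(re_1)=10(1-u)/(1+u)$. Then $\mathcal X-\Phi(\mu)$ does not depend on $t$, so
\begin{equation}\label{inv}
x-\Phi(u(t,x))=I(\xi(t,x)),\qquad I(\xi)=\xi-\Phi\Big(\frac{\xi}{1+\xi}\Big).
\end{equation}
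The derivative
\[
I'(\xi)=1-\frac{10}{(1+2\xi)(1+\xi)^2}
\]
is increasing and vanishes at some $\xi_0\in(0.8,0.9)$. Choose $\xi_1<\xi_0<\xi_2$ in this interval with $I(\xi_1)=I(\xi_2)$.

We have $\mu=1/2$ exactly when $E=(2+1/\xi)/3$. For $\xi\in(0.8,0.9)$ this number lies in $(1,1.09)\subset(1,e^{1/10})$. So, for $k=1,2$, the characteristic ending at $\xi_k$ contains an interior point $\omega_k$ of $\Omega$ where $u=1/2$. By \eqref{inv}, $\omega_1$ and $\omega_2$ have the same stock $x_*$.

Differentiating \eqref{inv} in $x$ and using \eqref{sym} gives $u_t=-re_1(u)I'(\xi)\xi_x$. Thus $u_t(\omega_1)>0>u_t(\omega_2)$. There are therefore an open disc $\mathcal D$ around $(x_*,1/2)$ and neighborhoods $\Omega_k$ of $\omega_k$, each mapped diffeomorphically onto $\mathcal D$ by $(t,x)\mapsto(x,u(t,x))$. We may assume that $u_t>0$ on $\Omega_1$ and $u_t<0$ on $\Omega_2$.

\emph{Step 3: the dynamics is forced.} Suppose that a monopoly rationalizes $\phi$, and take $p$ and $w$ from Lemma \ref{lem:hjb}. Write $\ell(x,u)$ and $f(x,u)$ for its data at $(x,u\one)$. They are smooth on $\mathcal D$, because $\hat\ell$ and $\hat f$ are smooth. By \eqref{ineq}, $\ell_u+pf_u=0$ on both $\Omega_1$ and $\Omega_2$.

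If $f_u$ vanished on an open subset of $\mathcal D$, so would $\ell_u$. Then $(u+\varepsilon)\one$ would also be a maximizer on an open set, against Lemma \ref{lem:hjb}(c). So $f_u\neq0$ on a dense subset of $\mathcal D$. It follows that $p=\gamma(x,u)$ on both $\Omega_1$ and $\Omega_2$, with the same smooth function $\gamma$.

If $w=p_t$ vanished on an open subset of $\Omega_1$, then $\phi(t+\varepsilon,x)$ would be a maximizer at $(t,x)$ on a smaller open set. This contradicts Lemma \ref{lem:hjb}(c) and $u_t>0$. So $w=\gamma_uu_t$ is nonzero on a dense subset of $\Omega_1$.

Differentiating the equality in \eqref{ineq} with respect to $x$ gives, on both $\Omega_1$ and $\Omega_2$,
\[
\gamma_u\,(u_t+fu_x)=\rho\gamma-\ell_x-\gamma f_x-f\gamma_x.
\]
The right side depends only on $(x,u)$. By \eqref{sym}, the left side equals $\gamma_u\big((f-\lambda)u_x-re_1\big)$. At the two points over a given $(x,u)\in\mathcal D$ the values of $u_t$ differ, and so by \eqref{sym} do the values of $u_x$. Hence $\gamma_u(f-\lambda)=0$ on $\mathcal D$, and by density $f=\lambda(u)$ on $\mathcal D$.

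\emph{Step 4: contradiction.} In $\Omega_1$ the paths of the monopolist are thus characteristics. Along them $\dot u=-re_1(u)<0$. Every characteristic that passes close enough to $\omega_1$ contains an arc in $\Omega_1$ on which $u$ crosses $1/2$. By density we can choose such an arc with $w\ne0$ at one of its points. By the linear equation in \eqref{weq}, $w$ has a constant nonzero sign on the whole arc. But then
\[
w\hat f_t=w\,(2u-1)\,u_t
\]
changes sign on the arc, which contradicts the inequality in \eqref{weq}.
\end{proof}

\begin{remark}
In this example the monopoly of \cite[Theorem 1]{RZ}, with $\rho>0$ and $C\neq0$, fails even if uniqueness is not required. It has $f=\lambda$ and $\ell'=-\gamma\lambda'$, with $\gamma$ a nonzero multiple of $n^{\rho/r}$. If $\phi$ were optimal, Lemma \ref{lem:hjb}(b) would give $p=\gamma(u)$ for $u\ne1/2$, together with the second order condition $-\gamma'(u)(2u-1)\le0$. This is false on one side of $u=1/2$.
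\end{remark}

\begin{thebibliography}{99}

\bibitem{AMS} K.-I. Akao, T. Mitra and G. Sorger, Some rationalizability results for dynamic games, \emph{International Journal of Economic Theory} 8 (2012), doi:10.1111/j.1742-7363.2012.00195.x.

\bibitem{Chang} F.-R. Chang, The inverse optimal problem: a dynamic programming approach, \emph{Econometrica} 56 (1988), 147--172.

\bibitem{CHO} A. M. G. Cox, D. Hobson and J. Ob\l\'oj, Utility theory front to back -- inferring utility from agents' choices, arXiv:1101.3572.

\bibitem{DLLP} D. Dragone, L. Lambertini, G. Leitmann and A. Palestini, Hamiltonian potential functions for differential games, \emph{Automatica} 62 (2015), 134--138.

\bibitem{FH} A. Fonseca-Morales and O. Hern\'andez-Lerma, Potential differential games, \emph{Dynamic Games and Applications} 8 (2018), 254--279.

\bibitem{GZ} X. Guo and Y. Zhang, Towards an analytical framework for dynamic potential games, arXiv:2310.02259.

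\bibitem{Kurz} M. Kurz, On the inverse optimal problem, in H. W. Kuhn and G. P. Szeg\"o (eds.), \emph{Mathematical Systems Theory and Economics}, Springer, 1969.

\bibitem{MiS} T. Mitra and G. Sorger, Rationalizing policy functions by dynamic optimization, \emph{Econometrica} 67 (1999), 375--392.

\bibitem{MS} D. Monderer and L. S. Shapley, Potential games, \emph{Games and Economic Behavior} 14 (1996), 124--143.

\bibitem{NL} M. C. Nucci and P. G. L. Leach, An old method of Jacobi to find Lagrangians, arXiv:0807.2796.

\bibitem{RZ} J. P. Rinc\'on-Zapatero, What does a dynamic oligopoly maximize? The continuous time Markov case, arXiv:2407.20810 (2024).

\bibitem{RMM} J. P. Rinc\'on-Zapatero, J. Mart\'inez and G. Mart\'in-Herr\'an, New method to characterize subgame perfect Nash equilibria in differential games, \emph{Journal of Optimization Theory and Applications} 96 (1998), 377--395.

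\bibitem{Slade} M. E. Slade, What does an oligopoly maximize?, \emph{Journal of Industrial Economics} 42 (1994), 45--61.

\end{thebibliography}

\end{document}
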